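# Agnostic Learning of Halfspaces under Determinantal Point Processes and Strongly Rayleigh Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that halfspaces are agnostically learnable in time $N^{O(1/\varepsilon^2)}$ under every given determinantal point process on $N$ items, which matches the bound for the uniform distribution. Under an arbitrary, unknown strongly Rayleigh measure, polynomial regression of degree $O_\varepsilon(\log N)$ suffices, and this approximation degree is optimal up to a factor $\log\log N$.

## 1 Introduction

Learning a linear classifier from arbitrarily corrupted labels is a basic problem of learning theory. Without assumptions on the inputs it is believed to be intractable [11, 26], although subexponential algorithms have recently been developed [28]. For fixed excess error, polynomial time is attainable under the uniform distribution on the cube [17], product distributions [4], and permutation-invariant distributions [27]. Kanade and Mossel [18] asked whether such results carry over to dependent distributions that have a rapidly mixing Markov chain. Chandrasekaran, Gaitonde, Moitra and Vasilyan [9] recently gave a positive answer for high-temperature Ising models.

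We study this question for *strongly Rayleigh (SR) measures* [6], the standard class of negatively dependent distributions on subsets of $V=\{1,\dots,N\}$. These measures have rapidly mixing chains [1, 21]. However, they may obey hard global constraints, and their conditional marginals may be arbitrarily close to $0$ or $1$. Three examples follow.

**Determinantal point processes.** Let $K$ be a real symmetric matrix with $0\preceq K\preceq I$. The determinantal point process (DPP) with kernel $K$ is the random set $X$ with $\Pr(S\subseteq X)=\det K_S$ for all $S$. DPPs are widely used to model diverse sets, such as summaries and lists of recommendations [19].

**Random spanning trees.** The edge set of a weighted random spanning tree is a DPP, and its kernel is computable from the graph [8].

**Fixed-size samples.** Conditioning an SR measure on the size of the set gives an SR measure [6]. This covers $k$-DPPs and conditioned Bernoulli variables.

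**Contributions.** We prove three results.

1. Under any DPP with a given kernel, halfspaces are agnostically learnable in time $N^{O(1/\varepsilon^2)}$. Arbitrary functions of $m$ halfspaces take time $N^{O(m^4/\varepsilon^2)}$ (Theorem 1). There is no condition on the kernel, the weights or the margin.
2. Under any SR measure, every halfspace has an $\varepsilon$-approximation in $L_1$ of degree $O(\varepsilon^{-2}\log N)+2^{O(1/\varepsilon^2)}$ (Theorem 2). For fixed $\varepsilon$ this gives a quasi-polynomial learner that needs no knowledge of the measure.
3. Some SR measures require degree $\Omega(\log N/\log\log N)$ at constant error (Theorem 3). The dimension-free degree bounds for product measures and Ising models therefore do not extend to SR measures.

To our knowledge, no polynomial or quasi-polynomial agnostic learner was previously known for these classes, even for random spanning trees.

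## 2 Learning under Strongly Rayleigh Distributions

We identify sets with their indicator vectors. The law $\mu$ of $X\in\{0,1\}^V$ is SR if its generating polynomial
$$g(z)=\mathbb E\prod_i z_i^{X_i}$$
is *stable*, that is, has no zero with all $\operatorname{Im}z_i>0$. It is *homogeneous* if $|X|$ is constant. We use the following known facts.

- DPPs are SR. SR measures have $\operatorname{Cov}(X_i,X_j)\le0$ for $i\ne j$, and remain SR after conditioning on a coordinate [6].
- Let $V'$ be a second copy of $V$. Pad $X$ with a uniformly random subset of $V'$ of size $N-|X|$. The resulting *symmetric homogenization* is SR [6]. Li, Jegelka and Sra [21] used this fact to reduce sampling to the homogeneous case.
- If $\mu$ is homogeneous and SR, its conditional laws on $V\setminus\{\ell\}$ given $X_\ell=0$ and given $X_\ell=1$ can be coupled so that the first set is the second plus one element. This is *stochastic covering* [24].

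Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, $N\ge2$, and $0<\varepsilon\le1/2$.

**Agnostic learning.** A halfspace is a function $h(x)=\operatorname{sign}(\langle w,x\rangle-\theta)$. The learner receives independent pairs $(X,y)$, where $X\sim\mu$ and $y\in\{\pm1\}$ has an arbitrary conditional law. With probability $1-\delta$, it must output a hypothesis of error at most $\mathrm{opt}+\varepsilon$. Here $\mathrm{opt}$ is the least error in the target class, and the hypothesis need not belong to that class. Time is measured in arithmetic operations on real numbers.

**Existing learners.** The main tool is the regression method of Kalai, Klivans, Mansour and Servedio [17].

> **Algorithm 1: $L_1$ regression**
>
> **Require:** real features $\chi_1,\dots,\chi_D$.
> 1. Find $p$ in their span that minimizes the empirical mean of $|p(X)-y|$.
> 2. Choose $t\in[-1,1]$ to minimize the empirical error of $\operatorname{sign}(p-t)$.
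> 3. Repeat $O(\varepsilon^{-1}\log(2/\delta))$ times on fresh data, and keep the best hypothesis on a validation sample.

Suppose that every target $h$ has some $p$ in the span with $\mathbb E|h-p|\le\varepsilon$. Then Algorithm 1 is an agnostic learner with cost $\operatorname{poly}(D,1/\varepsilon,\log(1/\delta))$, apart from evaluating the features. The argument of [17] applies to any features. The expected minimum in step 1 is at most $2\,\mathrm{opt}+\varepsilon$, step 2 attains at most half of that minimum, and the hypotheses have VC dimension at most $D+1$. An approximate minimizer suffices.

Under the uniform distribution, monomials of degree $O(1/\varepsilon^2)$ are enough for halfspaces [12, 13]. The extension in [9] assumes a Poincaré inequality for single-coordinate updates under all pinnings. That assumption fails for every homogeneous measure other than a point mass, since no coordinate can change alone. Kanade and Mossel [18] use eigenfunctions of the chain as features, under additional assumptions on its spectrum.

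### 2.1 A smooth surrogate for a halfspace

In this subsection $\mu$ is SR and $|X|=k\ge1$ almost surely. Put $c_{ij}=-\operatorname{Cov}(X_i,X_j)\ge0$ for $i\ne j$. The rows of the covariance matrix sum to zero, so for every complex vector $u$,
$$\operatorname{Var}\langle u,X\rangle=\sum_{i<j}c_{ij}|u_i-u_j|^2,\qquad\text{where }\langle u,X\rangle=\sum_iu_iX_i. \tag{2.1}$$
We measure the scale of a weight vector $w$ by a truncated version of this sum:
$$\mathcal E(w)=\sum_{i<j}c_{ij}d_{ij}^2,\qquad d_{ij}=\min\{1,|w_i-w_j|\}.$$

For real $u$, write $g(t\mathbf 1+u)=\prod_{j=1}^k(t+\lambda_j)$, and call the $\lambda_j$ the *eigenvalues* of $u$. They are real by stability. They lie in $[\min u,\max u]$, because $g$ is homogeneous with nonnegative coefficients. Comparing the coefficients of $t^{k-1}$ and $t^{k-2}$ gives
$$\sum_j\lambda_j=\mathbb E\langle u,X\rangle,\qquad \sum_j\lambda_j^2=\mathbb E\sum_iu_i^2X_i-\operatorname{Var}\langle u,X\rangle. \tag{2.2}$$

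**Lemma 1.**

(a) *If $|z_i|=1$ for all $i$, then $|g(z)|^2\le\exp(-\operatorname{Var}\langle z,X\rangle)$.*

(b) *If $0\le u_i\le1$ for all $i$, and $U=\langle u,X\rangle$, then $\log\mathbb Ee^{t(U-\mathbb EU)}\le\frac12t^2e^{2|t|}\operatorname{Var}U$ for all real $t$.*

For DPPs and small $t$, bounds of type (b) appear in [2, 7].

*Proof.* We use the Helton–Vinnikov theorem [16, 20]. It concerns a real homogeneous polynomial $P(t,a,b)$ of degree $k$ with $P(1,0,0)=1$ that is real-rooted in $t$ for all real $a,b$. Every such polynomial equals $\det(tI+aA+bB)$ for some real symmetric $k\times k$ matrices $A,B$. Thus, for any two real vectors $v,v'$,
$$g(t\mathbf 1+av+bv')=\det(tI+aA+bB).$$

(a) Take $v=\operatorname{Re}z$ and $v'=\operatorname{Im}z$. Then $g(z)=\det(A+\mathrm iB)$, and (2.2) gives
$$\|A+\mathrm iB\|_F^2=\operatorname{tr}A^2+\operatorname{tr}B^2=k-\operatorname{Var}\langle z,X\rangle.$$
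The AM–GM inequality for the squared singular values yields $|g(z)|^2\le(1-\operatorname{Var}\langle z,X\rangle/k)^k$.

(b) Put $z_i=e^{tu_i}$, $z_*=\min_i z_i$ and $\phi(x)=\log x+x^2/(2z_*^2)$. The function $\phi$ is convex on $[z_*,\infty)$. Take $v=z$ and $v'=(\phi(z_i))_i$.

If $a+bx$ is a tangent of $\phi$ on this interval, then $v'-a\mathbf 1-bv$ is nonnegative, so $B\succeq aI+bA$. Apply this to an orthonormal eigenbasis of $A$, using the tangent at each eigenvalue. Summing gives $\operatorname{tr}\phi(A)\le\operatorname{tr}B$. By (2.2), this says
$$\log g(z)-t\,\mathbb EU\le\frac{\operatorname{Var}\langle z,X\rangle}{2z_*^2}.$$
Finally, $|z_i-z_j|\le|t|e^{|t|}z_*|u_i-u_j|$, and (2.1) applies. ∎

We now smooth the sign function, as in [13]. Let $\mathcal G$ be the class of smooth functions $G:\mathbb R\to\mathbb R$ with $\|G^{(j)}\|_\infty\le1$ for all $j\ge0$. This class is closed under translation and differentiation, and its members equal their Taylor series everywhere.

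Let $F$ be the convolution of $\operatorname{sign}$ with the probability density proportional to $(\sin(y/4)/y)^4$. Then $|F|\le1$ and $F$ has exponential type $1$, so $F\in\mathcal G$ by Bernstein's inequality for entire functions. Moreover,
$$|F(y)-\operatorname{sign}y|\le C(1+|y|)^{-3}. \tag{2.3}$$

**Lemma 2.** *Let $\kappa\ge1$ and $h(x)=\operatorname{sign}(\langle w,x\rangle-\theta)$, with $\theta$ chosen so that $\langle w,x\rangle\neq\theta$ on the cube. After multiplying $(w,\theta)$ by a suitable positive number,*
$$\mathcal E(w)\le\kappa\qquad\text{and}\qquad\mathbb E\,|h(X)-F(\langle w,X\rangle-\theta)|\le C/\sqrt\kappa .$$

*Proof.* If $\mathcal E(\lambda w)<\kappa$ for all $\lambda>0$, take $\lambda$ large and use (2.3). Otherwise, by continuity, we can rescale so that $\mathcal E(w)=\kappa$.

We follow Esseen's proof of the Kolmogorov–Rogozin inequality [15], with Lemma 1(a) in place of independence. Let $L=\langle w,X\rangle$ and $\Delta_{ij}=w_i-w_j$. Lemma 1(a), (2.1) and Jensen's inequality give
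$$|\mathbb Ee^{\mathrm i\xi L}|\le\exp\Big(-\sum_{i<j}c_{ij}(1-\cos\xi\Delta_{ij})\Big)\le\sum_{i<j:\,d_{ij}>0}\frac{c_{ij}d_{ij}^2}{\kappa}\exp\Big(-\kappa\,\frac{1-\cos\xi\Delta_{ij}}{d_{ij}^2}\Big).$$
Each exponential on the right has integral at most $C/\sqrt\kappa$ over $\xi\in[-1,1]$. For $|\Delta_{ij}|\le1$, this follows from $1-\cos y\ge y^2/3$ on $[-1,1]$. For $|\Delta_{ij}|>1$, it follows by integrating over periods.

Esseen's inequality now gives
$$\sup_a\Pr(|L-a|\le1)\le C\int_{-1}^1|\mathbb Ee^{\mathrm i\xi L}|\,d\xi\le C/\sqrt\kappa.$$
Summing (2.3) over unit intervals finishes the proof. ∎

### 2.2 A polynomial-time learner for DPPs

We first lift the DPP to a homogeneous DPP on $V\cup V'$, by a standard dilation [22]. Consider the orthogonal matrix
$$O=\begin{pmatrix}K^{1/2}&-(I-K)^{1/2}\\(I-K)^{1/2}&K^{1/2}\end{pmatrix},$$
with rows and columns indexed by $V\cup V'$. Let $P$ be the projection onto the span of the columns in $V$, and let $Q=I-P$.

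The DPP $\tilde\mu$ with kernel $P$ gives each $N$-element set $T$ the probability $(\det O_{T,V})^2$. Its marginal on $V$ has kernel $K$, and its covariances satisfy $c_{ij}=P_{ij}^2=Q_{ij}^2$.

For $J\subseteq V\cup V'$ with $|J|=N$, define the *level* $\ell(J)=|J\cap V'|$ and the feature
$$\chi_J(T)=\frac{\det O_{T,J}}{\det O_{T,V}},\qquad T\in\operatorname{supp}\tilde\mu .$$
At most $(N+1)^{2r}$ features have level less than $r$. In general they are not low-degree polynomials in $T$.

> **Algorithm 2: Regression on ratios of minors**
>
> **Require:** the kernel $K$ with its eigendecomposition, and a level $r$.
> 1. Replace each example $(X,y)$ by $(T,y)$, where $T$ is drawn from $\tilde\mu$ conditioned on $T\cap V=X$.
> 2. Run Algorithm 1 with the features $\{\chi_J:\ell(J)<r\}$.
> 3. To classify a new point, lift it as in step 1 and apply the resulting hypothesis.

A lift costs $O(N^3)$ operations, by sampling the coordinates one at a time with Schur complement updates. The final hypothesis is randomized, and its error includes the randomness of the lift.

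**Theorem 1.** *For every DPP, Algorithm 2 with $r=\lceil Cm^4/\varepsilon^2\rceil$ agnostically learns the class of all Boolean functions of $m$ halfspaces. Its running time and sample size are $N^{O(m^4/\varepsilon^2)}\operatorname{polylog}(2/\delta)$. In particular, halfspaces are learnable in time $N^{O(1/\varepsilon^2)}\operatorname{polylog}(2/\delta)$.*

The proof uses the exterior-algebra description of DPPs [22]. Truncating a vector by level is known in quantum chemistry as truncated configuration interaction [25]. We show that multiplying by a smoothed halfspace raises the level by about $\mathcal E(w)$ at most, however large the individual weights are.

*Proof.* Write the target as $\Gamma(h_1,\dots,h_m)$, where $\Gamma:\{\pm1\}^m\to\{\pm1\}$. Extend each weight vector by zero on $V'$. Apply Lemma 2 to $\tilde\mu$ with $\kappa=Cm^2/\varepsilon^2$. This gives linear forms $L_t=\langle w^t,\cdot\rangle$ with $\mathcal E(w^t)\le\kappa$, and thresholds $\theta_t$.

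Extend $\Gamma$ multilinearly and set
$$f=\Gamma\big(F(L_1-\theta_1),\dots,F(L_m-\theta_m)\big).$$
The extension is $1$-Lipschitz in each variable on $[-1,1]^m$. Hence $f$ is within $\varepsilon/2$ of the target in $L_1(\tilde\mu)$. It remains to approximate $f$ by features of low level.

*Expansion in the features.* The exterior algebra of $\mathbb R^{V\cup V'}$ has the orthonormal basis $(e_T)$, indexed by subsets. A function of $T$ acts on it as a diagonal operator. Let $o_k$ be the columns of $O$. Their wedge products
$$\psi_J=\bigwedge_{k\in J}o_k=\sum_{|T|=|J|}\det(O_{T,J})\,e_T$$
form another orthonormal basis. Put $\psi=\psi_V$, and expand $f\psi=\sum_{|J|=N}\hat f(J)\psi_J$. Restricting a squared norm to the coordinates in $\operatorname{supp}\tilde\mu$ gives
$$\mathbb E_{\tilde\mu}\Big(f-\sum_{\ell(J)<r}\hat f(J)\chi_J\Big)^2\le\sum_{\ell(J)\ge r}\hat f(J)^2. \tag{2.4}$$

Let $a(v)$ be the interior product with $v$, that is, the adjoint of $\eta\mapsto v\wedge\eta$. These operators are linear in $v$, anticommute with each other, and have norm $\|v\|_2$. Moreover, $a(o_k)\psi_J$ equals $\pm\psi_{J\setminus\{k\}}$ if $k\in J$, and $0$ otherwise. Define
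$$b_i=\sum_jQ_{ij}\,a(e_j)=\sum_{k\in V'}O_{ik}\,a(o_k).$$
Then $b_i\psi=0$. Since the columns of $O$ are orthonormal,
$$\sum_{i_1,\dots,i_r}\|b_{i_1}\cdots b_{i_r}f\psi\|^2=\sum_{k_1,\dots,k_r\in V'}\|a(o_{k_1})\cdots a(o_{k_r})f\psi\|^2=r!\sum_J\binom{\ell(J)}r\hat f(J)^2. \tag{2.5}$$

*Bounding the high levels.* A *word* is a product, in any order, of the following operators:

- exactly one factor $G_t(L_t)$ with $G_t\in\mathcal G$, for each $t=1,\dots,m$;
- any number of factors $a(v)$ with $\|v\|_2\le1$.

Every word has operator norm at most $1$. Put
$$s_{t,i}^2=\sum_jQ_{ij}^2\min\{1,|w^t_i-w^t_j|^2\},\qquad\text{so that}\quad\sum_is_{t,i}^2=2\mathcal E(w^t)\le2\kappa .$$

**Claim 1.** *For every word $W$ and index $i$, there are words $W_\alpha$ and real numbers $\lambda_\alpha$ such that $b_iW\psi=\sum_\alpha\lambda_\alpha W_\alpha\psi$ and $\sum_\alpha|\lambda_\alpha|\le4\sum_ts_{t,i}$.*

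Fix $t$ and drop it from the notation. Removing $j$ from a set lowers $L$ by $w_j$, so $a(e_j)G(L)=G(L+w_j)a(e_j)$. Define vectors $q^0,q^1,\dots$ by
$$q^0_j=Q_{ij}\mathbf 1\{|w_j-w_i|>1\},\qquad q^k_j=Q_{ij}(w_j-w_i)^k\,\mathbf 1\{|w_j-w_i|\le1\}\quad(k\ge1).$$
Each has norm at most $s_i$. For the indices $j$ with $|w_j-w_i|\le1$, expand $G(L+w_j)$ about $L+w_i$. This gives the operator identity
$$b_iG(L)=G(L+w_i)\,b_i+a(q^0)G(L)-G(L+w_i)a(q^0)+\sum_{k\ge1}\frac{G^{(k)}(L+w_i)\,a(q^k)}{k!}.$$

Now move $b_i$ through $W$ from left to right. Passing a factor $a(v)$ changes only the sign. Passing $G_t(L_t)$ translates $G_t$, and creates new words whose coefficients have total absolute value at most $(2+e-1)s_{t,i}\le4s_{t,i}$. When $b_i$ reaches $\psi$, the remaining term vanishes. This proves the claim.

Applying the claim $r$ times and then the Cauchy–Schwarz inequality, we get for every word
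$$\sum_{i_1,\dots,i_r}\|b_{i_1}\cdots b_{i_r}W\psi\|^2\le\Big(16\sum_i\Big(\sum_ts_{t,i}\Big)^2\Big)^r\le(32m^2\kappa)^r .$$
The multilinear coefficients of $\Gamma$ have total absolute value at most $2^{m/2}$, and the constant $1$ lies in $\mathcal G$. So $f$ is a combination of words with total coefficient at most $2^{m/2}$.

By (2.5), the right side of (2.4) is therefore at most $2^m(32m^2\kappa)^r/r!$. For $r\ge200m^2\kappa$, this is at most $2^{m-r}\le\varepsilon^2/4$. The target is thus within $\varepsilon$ of the span of the features in $L_1(\tilde\mu)$. The lift does not change the error of any target, so the guarantee for Algorithm 1 applies. ∎

**Remarks.** For $K=I/2$, the input is uniform on the cube and the nonzero features are, up to sign, the Walsh characters. The exponent $1/\varepsilon^2$ is optimal for statistical query algorithms already in this case, because majority on an odd number $k$ of bits has correlation of order $k^{-1/2}$ with their parity [10, 17]. For spanning trees, the learner only needs to know the weighted graph.

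### 2.3 A low-degree approximation for general SR measures

A general SR measure has no kernel from which to build features, and it may be unknown to the learner. Monomials still work, at the cost of a logarithmic degree.

**Theorem 2.** *For every SR measure $\mu$ on $\{0,1\}^N$ and every halfspace $h$, there is a polynomial $p$ with $\mathbb E_\mu|h-p|\le\varepsilon$ and*
$$\deg p\le C\varepsilon^{-2}\log N+2^{C/\varepsilon^2}.$$
*For fixed $\varepsilon$ and $\delta$, Algorithm 1 with monomial features therefore learns halfspaces agnostically in time $N^{O(\log N)}$.*

The weights may span exponentially many scales. We cut the weight axis into unit windows and write the linear form as a sum of local terms. We then show that the smoothed halfspace is close to a sum of functions of $O(1/\varepsilon^2)$ local terms each. These functions are smooth enough to be replaced by Taylor polynomials.

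*Proof.* Pass to the symmetric homogenization, and extend $w$ by zero on $V'$. Apply Lemma 2 with $\kappa=C/\varepsilon^2$. Then $\mathcal E(w)\le\kappa$, and $F(\langle w,X\rangle-\theta)$ is within $\varepsilon/3$ of $h$ in $L_1$.

Call a real function on the $N$-element subsets of $V\cup V'$ *Lipschitz* if replacing an element $i$ by an element $j$ changes it by at most $d_{ij}$.

**Claim 2.** *If $f$ is Lipschitz and $|t|\le1/432$, then $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{16t^2\kappa}$. In particular, $\operatorname{Var}f\le32\kappa$.*

We use the exposure martingale of Pemantle and Peres [24], revealing the coordinates in increasing order of weight. Let $\gamma$ be the standard Gaussian measure. For a homogeneous SR measure $\nu$ on some of the coordinates, put
$$\mathcal V(\nu)=\int\operatorname{Var}_\nu\Big(\sum_je^{\mathrm isw_j}X_j\Big)\,\gamma(ds).$$
By (2.1), the initial value of $\mathcal V$ is at most $2\mathcal E(w)$. We prove $\mathbb E_\nu e^{t(f-\mathbb E_\nu f)}\le e^{8t^2\mathcal V(\nu)}$ by induction on the number of coordinates.

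Let $\ell$ be a coordinate of least weight, and let $\rho=\nu(X_\ell=1)$. If $\rho\in\{0,1\}$, discard this coordinate. Otherwise, let $\nu_0,\nu_1$ be the two conditional laws, and let $J$ be the extra element in their covering coupling. Put $\Delta=w_J-w_\ell\ge0$ and $\tau=\mathbb E\min\{1,\Delta\}$. The two conditional means of $f$ differ by at most $\tau$.

The law of total variance gives
$$\mathcal V(\nu)-\mathbb E\,\mathcal V(\nu_{X_\ell})=\rho(1-\rho)\int|1-\mathbb Ee^{\mathrm is\Delta}|^2\,\gamma(ds)\ge\tfrac12\rho(1-\rho)\tau^2. \tag{2.6}$$
For the last step, Bessel's inequality for the functions $1$ and $s$ bounds the integral below by
$$\big(\mathbb E[1-e^{-\Delta^2/2}]\big)^2+\big(\mathbb E[\Delta e^{-\Delta^2/2}]\big)^2.$$
The two expectations sum to at least $\tau$, since $1-(1-y)e^{-y^2/2}\ge\min\{1,y\}$ for $y\ge0$.

We also need
$$|\mathcal V(\nu_0)-\mathcal V(\nu_1)|\le54\tau. \tag{2.7}$$
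Consider the quadratic form $q(u)=\operatorname{Var}_{\nu_0}\langle u,X\rangle-\operatorname{Var}_{\nu_1}\langle u,X\rangle$, first for $u\ge0$. Let $g_0,g_1$ be the generating polynomials of $\nu_0,\nu_1$. By stability, every nonzero real combination of $g_0(y\mathbf 1+u)$ and $g_1(y\mathbf 1+u)$ is real-rooted in $y$. By the Hermite–Kakeya–Obreschkoff theorem, the eigenvalues $\alpha_j$ and $\beta_j$ of $u$ under $\nu_0$ and $\nu_1$ interlace:
$$\|u\|_\infty\ge\alpha_1\ge\beta_1\ge\alpha_2\ge\dots\ge\beta_{k-1}\ge\alpha_k\ge\beta_k:=0 .$$
By (2.2),
$$\sum_j(\alpha_j-\beta_j)=\mathbb Eu_J\qquad\text{and}\qquad q(u)=\mathbb Eu_J^2-\sum_j(\alpha_j^2-\beta_j^2).$$
Hence $|q(u)|\le2\|u\|_\infty\mathbb Eu_J$. For general real $u$, the identity $q(u)=2q(u_+)+2q(u_-)-q(|u|)$ gives $|q(u)|\le6\|u\|_\infty\mathbb E|u_J|$.

Apply this to the real and imaginary parts of $u_j=e^{\mathrm is(w_j-w_\ell)}-1$. By homogeneity, the phase factor and the subtracted constant do not affect the variances in $\mathcal V$. The two bounds sum to at most $18(2+|s|)\tau$. Integrating against $\gamma$ proves (2.7).

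By the induction hypothesis,
$$\mathbb E_\nu e^{t(f-\mathbb E_\nu f)}\le e^{8t^2\mathbb E\mathcal V(\nu_{X_\ell})}\,\mathbb Ee^{\lambda(X_\ell-\rho)}$$
for a number $\lambda$ with $|\lambda|\le|t|\tau+432t^2\tau\le2|t|\tau\le1$. The last expectation is at most $e^{\rho(1-\rho)\lambda^2}\le e^{4t^2\rho(1-\rho)\tau^2}$. By (2.6), this completes the induction and proves the claim.

*Local terms.* Let $X'$ be an independent copy of $X$. For $b\in\mathbb Z$, define
$$u^b_i=\min\{1,\max\{0,w_i-b\}\},\qquad H_b=\langle u^b,X-X'\rangle .$$
By homogeneity, only finitely many $H_b$ are nonzero, and $\sum_bH_b=\langle w,X-X'\rangle$. Write $H_b=\bar n_b+v_b$, where $\bar n_b\in\mathbb Z$ and $|v_b|\le1/2$. Set
$$W_1=\sum_bv_b^2,\qquad W_2=\sum_b\frac{\sin2\pi H_b}{2\pi},\qquad W_3=\sum_b\min\{1,(H_b-H_{b+1})^2\}.$$

Suppose $i$ is replaced by $j$ in $X$ or in $X'$. Then at most two of the $H_b$ change modulo $1$, and at most four of the differences $H_b-H_{b+1}$ change. Each change is at most $d_{ij}$. So each $W_k/8$ is Lipschitz in $X$ and in $X'$.

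We have $\mathbb EW_2=0$ by symmetry, and $\mathbb EW_3\le8\kappa$ by (2.1). Also,
$$\mathbb EW_1\le\sum_b\mathbb E|e^{2\pi\mathrm iH_b}-1|^2=2\sum_b\operatorname{Var}\big(e^{2\pi\mathrm i\langle u^b,X\rangle}\big)\le C\kappa .$$
For the last inequality, discard the constant terms. The sum of variances is the average, over independent signs, of the variance of $\sum_b\pm e^{2\pi\mathrm i\langle u^b,X\rangle}$. The real and imaginary parts of this function are Lipschitz after division by $4\pi$, so Claim 2 bounds its variance.

Applying Claim 2 to $(W_1\pm W_2+W_3)/24$, first in $X$ and then in $X'$, gives
$$\mathbb E\exp\big(c(W_1+|W_2|+W_3)\big)\le e^{C\kappa}. \tag{2.8}$$

Next we round the $H_b$ in an analytic way. Let $\operatorname{sinc}y=\sin(\pi y)/(\pi y)$. By Parseval's identity,
$$\sum_{n\in\mathbb Z}|\operatorname{sinc}(z-n)|^2\le e^{2\pi|\operatorname{Im}z|},\qquad\text{with equality for real }z. \tag{2.9}$$
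Given $X$ and $X'$, draw independent integers $n_b$ with $\Pr(n_b=n)=\operatorname{sinc}^2(H_b-n)$. Then $\Pr(n_b\ne\bar n_b)\le4v_b^2$. Define
$$Y_b=(H_b-n_b)+b\,(n_b-n_{b+1}).$$
Summation by parts gives $\sum_bY_b=\langle w,X-X'\rangle$. If no weight lies in $(b,b+2)$, then $H_b=H_{b+1}$ is an integer, and $Y_b=0$. So only a fixed set of at most $2N+2$ indices $b$ matters.

*Interpolation.* Let $G(y)=F(y+\langle w,X'\rangle-\theta)$, and let $T_y$ denote translation by $y$. Define the random polynomial
$$\Phi(\zeta)=\Big[\prod_b(1-\zeta+\zeta T_{Y_b})\,G\Big](0),\qquad\text{so that}\quad\Phi(1)=F(\langle w,X\rangle-\theta).$$

**Claim 3.** *There is an absolute constant $\eta\in(0,1)$ such that $\mathbb E|\Phi(\zeta)|\le e^{C\kappa}$ for every complex $\zeta$ within distance $\eta$ of $[0,1]$.*

We work in the Banach space of complex functions with norm $\sup_j\|G^{(j)}\|_\infty$. On this space, differentiation $\partial$ has norm at most $1$, and $T_y=e^{y\partial}$ is an isometry for real $y$. All these operators commute. Write $\zeta=\zeta_0+\zeta_1$, with $\zeta_0\in[0,1]$ and $|\zeta_1|\le\eta$.

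Call $b$ *regular* if $n_b=n_{b+1}=\bar n_b$, and let $R$ be the number of indices that are not regular. Each such index contributes a factor of norm at most $1+2\eta$.

For regular $b$ we have $Y_b=v_b$. The operator $M=1-\zeta_0+\zeta_0T_{v_b}$ is a contraction, and $M=1+O(|v_b|)$. Hence, in operator norm,
$$(1-\zeta+\zeta T_{v_b})\,e^{-\zeta_1v_b\partial}=M+\zeta_1(T_{v_b}-1-v_b\partial M)+O(\eta^2v_b^2)=M+O(\eta v_b^2).$$
The compensating factors $e^{\zeta_1v_b\partial}$ multiply to an operator of norm at most $\exp(\eta|\sum_{b\text{ regular}}v_b|)$. This sum is at most $|W_2|+CW_1+R$ in absolute value. Therefore
$$|\Phi(\zeta)|\le\exp\big(C\eta(W_1+|W_2|+R)\big).$$

If $\bar n_b\ne\bar n_{b+1}$, then one of $|v_b|$, $|v_{b+1}|$ and $|H_b-H_{b+1}|$ is at least $1/3$. Thus
$$R\le2\,\#\{b:n_b\ne\bar n_b\}+18W_1+9W_3.$$
Given $X$ and $X'$, the count on the right is a sum of independent indicators with total mean at most $4W_1$. For small $\eta$, averaging over the rounding therefore bounds $|\Phi(\zeta)|$ by $\exp(C\eta(W_1+|W_2|+W_3))$. Now (2.8) proves the claim.

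We continue from $\zeta=0$ to $\zeta=1$ by Barvinok's method. By [3, Lemma 2.2.3], there are a number $\beta>1$ and a real polynomial $\omega$, depending only on $\eta$, with the following properties: $\omega(0)=0$, $\omega(1)=1$, and $\omega$ maps the disc $|s|\le\beta$ into the $\eta$-neighborhood of $[0,1]$.

Let $\Psi$ be the sum of the coefficients of $\Phi\circ\omega$ up to order $r$. Cauchy's formula and Claim 3 give
$$\mathbb E|\Phi(1)-\Psi|\le\frac{e^{C\kappa}\beta^{-r}}{\beta-1}\le\frac\varepsilon3\qquad\text{for some }r=O(\kappa).$$

The coefficient of $\zeta^j$ in $\Phi$ is
$$\sum_{|B|=j}\ \sum_{A\subseteq B}(-1)^{|B\setminus A|}\,G\Big(\sum_{b\in A}Y_b\Big).$$
It enters $\Psi$ only for $j\le r$. Its multiplier is at most $C2^j$ in absolute value, since $|\omega|\le2$ on the disc. Hence there are deterministic real numbers $\lambda_A$ with
$$\Psi=\sum_{|A|\le r}\lambda_A\,G\Big(\sum_{b\in A}Y_b\Big),\qquad\sum_A|\lambda_A|\le(CN)^r. \tag{2.10}$$

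*Taylor expansion.* Average (2.10) over the rounding. This does not increase the $L_1$ error. For fixed $X'$, the term indexed by $A$ becomes a function of the at most $2r$ variables $H_b$ with $b\in A^+=A\cup(A+1)$:
$$G_A(H)=\sum_{n\in\mathbb Z^{A^+}}\ \prod_{b\in A^+}\operatorname{sinc}^2(H_b-n_b)\cdot G\Big(\sum_{b\in A}\big(H_b-n_b+b(n_b-n_{b+1})\big)\Big).$$
By (2.9) and the bound $|G(z)|\le e^{|\operatorname{Im}z|}$, this function is entire, and $|G_A(z)|\le\exp(8\sum_b|\operatorname{Im}z_b|)$.

Apply Bernstein's inequality to $s\mapsto G_A(sH)$. It shows that the Taylor polynomial of $G_A$ at $0$ of degree $D-1$ has error at most $(8\sum_{b\in A^+}|H_b|)^D/D!$.

By (2.1), $\operatorname{Var}\langle u^b,X\rangle\le\kappa$. So Lemma 1(b) bounds the expected error by
$$\max_b\frac{\mathbb E(16r|H_b|)^D}{D!}\le2^{-D}\max_b\mathbb Ee^{32r|H_b|}\le2^{1-D}\exp\big(\kappa(32r)^2e^{64r}\big).$$
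In view of (2.10), some $D=O(r\log N)+2^{O(r)}$ makes the total Taylor error at most $\varepsilon/3$.

Finally, average the resulting polynomial over $X'$. It is a polynomial of degree less than $D$ in the linear forms $\langle u^b,X\rangle$. Each $u^b$ is constant on $V'$, and $|X\cap V'|=N-|X\cap V|$. These forms are therefore affine functions of the original $N$ coordinates. The three errors sum to at most $\varepsilon$. ∎

## 3 A Hard Instance for Polynomials

The dependence on $N$ in Theorem 2 is nearly optimal.

**Theorem 3.** *For every sufficiently large $N$, there are a homogeneous SR measure $\mu$ on $\{0,1\}^N$ and a halfspace $h$ such that $\mathbb E_\mu|h-p|>1/5$ for every polynomial $p$ of degree at most $c\log N/\log\log N$.*

In the example, the linear form concentrates on narrow, widely separated clusters, similar to the "parallel pancakes" of [14]. The halfspace splits the heaviest cluster. A low-degree polynomial cannot do this without becoming very large on the others.

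*Proof.* Let $d$ be large. Put $M=9^d$ and $\Lambda=M(2d+1)^{7d}$. Throw balls independently into bins $0,\dots,\Lambda$ as follows.

- For each $b=1,\dots,\Lambda$, each of $M$ balls goes to bin $b-1$ or bin $b$ with equal probability. Record these outcomes as signs $-1$ and $+1$, and let $\xi_b$ be the sum of the $M$ signs.
- Each of $d$ further balls goes to bin $\Lambda$ with probability $1/(2d)$, and otherwise to bin $0$. Let $Z$ be the number that go to bin $\Lambda$.

Give each bin $2M+d$ items. From each bin, select a uniformly random subset whose size is the number of balls in that bin. Let $\mu$ be the law of the union.

The generating polynomial of the bin counts is a product of linear forms with nonnegative coefficients, so it is stable. The generating polynomial of $\mu$ is its polarization, and polarization preserves stability [5]. Hence $\mu$ is homogeneous and SR. It has $d^{O(d)}$ items, and we may add items that are never selected.

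The number of balls in bins $b,\dots,\Lambda$ is a constant plus $(\xi_b+2Z)/2$. So the bin counts and the vector $\xi+2Z\mathbf 1$ are affine functions of each other. In particular,
$$h=\operatorname{sign}\sum_b(\xi_b+2Z)$$
is a halfspace. There are no ties, since $M\Lambda$ is odd.

Suppose that $\deg p\le d$ and $\mathbb E|h-p|\le1/5$. Averaging over permutations within each bin does not increase the degree or the error. We may therefore regard $p$ as a polynomial of degree at most $d$ in $\xi+2Z\mathbf 1$.

We have $\mathbb E|p|\le2$, $\Pr(Z=0)\ge1/2$, and $\Pr(Z=j)\ge(2d)^{-d}$ for $0\le j\le d$. In particular, $\mathbb E|p(\xi)|\le4$. A polynomial of degree $d$ in independent signs satisfies $\|\cdot\|_2\le e^d\|\cdot\|_1$ [23, Theorem 9.22], so
$$\|p(\xi)\|_2\le4e^d. \tag{3.1}$$

Consider the real univariate polynomial $R(t)=\mathbb E\,p(\xi+t\mathbf 1)$, of degree at most $d$. It satisfies $|R(2j)|\le2(2d)^d$ for $0\le j\le d$. Lagrange interpolation gives $|R|\le d^{3d}$ on the complex unit disc. Set $s=\mathrm i\sqrt{M/\Lambda}$. By the Schwarz lemma, as $d\to\infty$,
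$$|\operatorname{Im}R(s)|\le|R(s)-R(0)|\le2|s|\,d^{3d}=o(1). \tag{3.2}$$

Let $\varphi=\prod_\sigma(1+s\sigma/M)$, where the product runs over all $M\Lambda$ signs.

**Claim 4.** *We have $|R(s)-\mathbb E[\varphi\,p(\xi)]|=o(1)$.*

Let $\chi_{b,k}$ be the average of all products of $k$ distinct signs from group $b$. For $\mathbf k=(k_1,\dots,k_\Lambda)$, put $\chi_{\mathbf k}=\prod_b\chi_{b,k_b}$ and $|\mathbf k|=\sum_bk_b$. These functions are orthogonal, with $\|\chi_{\mathbf k}\|_2^2=\prod_b\binom M{k_b}^{-1}$. They also satisfy
$$\mathbb E\big[e^{\langle t,\xi\rangle}\chi_{\mathbf k}\big]=\mathbb E\big[e^{\langle t,\xi\rangle}\big]\prod_b\tanh^{k_b}t_b .$$
Write $e^{s\operatorname{artanh}v}=\sum_ka_kv^k$. Comparing Taylor coefficients in $t$ up to total order $d$ gives
$$R(s)=\sum_{|\mathbf k|\le d}\Big(\prod_ba_{k_b}\Big)\mathbb E[\chi_{\mathbf k}\,p(\xi)].$$
Expanding $\varphi$ shows that $\mathbb E[\varphi\,p(\xi)]$ is the same sum with $a'_k=\binom Mk(s/M)^k$ in place of $a_k$.

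We have $a_0=a_0'=1$ and $a_1=a_1'=s$. Also $|a_k|,|a'_k|\le|s|$ for $k\ge1$. For $a_k$, this follows from coefficientwise domination by $(1-v)^{-|s|}$. Put
$$\alpha=\frac{|s|^2}M=\frac1\Lambda,\qquad\beta=|s|^2\sum_{k=2}^d\binom Mk^{-1}\le\frac{2d}{\Lambda(M-1)} .$$
The two sums differ only in terms with some $k_b\ge2$. By the Cauchy–Schwarz inequality,
$$|R(s)-\mathbb E[\varphi\,p(\xi)]|^2\le4\big((1+\alpha+\beta)^\Lambda-(1+\alpha)^\Lambda\big)\|p(\xi)\|_2^2\le\frac{Cd}M\|p(\xi)\|_2^2 .$$
By (3.1) and $M=9^d$, this tends to zero, which proves the claim.

Put $S=\sum_b\xi_b$. The modulus of $\varphi$ is a constant that is at least $1$, and its argument is $S\arctan((M\Lambda)^{-1/2})$. Let $\mathcal N$ be a standard normal variable. By (3.2), Claim 4 and the central limit theorem,
$$\mathbb E\,|\operatorname{sign}S-p(\xi)|\ge\frac{\operatorname{Im}\mathbb E[\varphi\,(\operatorname{sign}S-p(\xi))]}{|\varphi|}=\mathbb E\sin|\mathcal N|-o(1).$$
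Since $\sin y\ge y-y^3/6$ for $y\ge0$, we have $\mathbb E\sin|\mathcal N|\ge\frac23\sqrt{2/\pi}>\frac12$. So for large $d$, the event $Z=0$ alone contributes more than $1/4$ to $\mathbb E|h-p|$. This is a contradiction. ∎

**Remarks.** Theorem 3 is a lower bound for polynomial approximation, not for all algorithms. We leave open whether halfspaces can be learned in polynomial time, for fixed $\varepsilon$, under every SR measure or under a DPP whose kernel is unknown.

## References

[1] N. Anari, S. Oveis Gharan, A. Rezaei. Monte Carlo Markov chain algorithms for sampling strongly Rayleigh distributions and determinantal point processes. *COLT*, 2016.

[2] R. Bardenet, S. Ghosh, H. Simon-Onfroy, H.-S. Tran. Small coresets via negative dependence: DPPs, linear statistics, and concentration. arXiv:2411.00611, 2024.

[3] A. Barvinok. *Combinatorics and Complexity of Partition Functions*. Springer, 2016.

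[4] E. Blais, R. O'Donnell, K. Wimmer. Polynomial regression under arbitrary product distributions. *Machine Learning*, 2010.

[5] J. Borcea, P. Brändén. The Lee–Yang and Pólya–Schur programs. I. Linear operators preserving stability. *Inventiones Mathematicae*, 2009.

[6] J. Borcea, P. Brändén, T. Liggett. Negative dependence and the geometry of polynomials. *Journal of the AMS*, 2009.

[7] J. Breuer, M. Duits. The Nevai condition and a local law of large numbers for orthogonal polynomial ensembles. *Advances in Mathematics*, 2014.

[8] R. Burton, R. Pemantle. Local characteristics, entropy and limit theorems for spanning trees and domino tilings via transfer-impedances. *Annals of Probability*, 1993.

[9] G. Chandrasekaran, J. Gaitonde, A. Moitra, A. Vasilyan. Low-degree learning from localization schemes. arXiv:2604.06109, 2026.

[10] D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, K. Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. *SODA*, 2015.

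[11] A. Daniely. Complexity theoretic limitations on learning halfspaces. *STOC*, 2016.

[12] I. Diakonikolas, P. Gopalan, R. Jaiswal, R. Servedio, E. Viola. Bounded independence fools halfspaces. *SIAM Journal on Computing*, 2010.

[13] I. Diakonikolas, D. Kane, J. Nelson. Bounded independence fools degree-2 threshold functions. *FOCS*, 2010.

[14] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[15] C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1966.

[16] J. W. Helton, V. Vinnikov. Linear matrix inequality representation of sets. *Communications on Pure and Applied Mathematics*, 2007.

[17] A. Kalai, A. Klivans, Y. Mansour, R. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 2008.

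[18] V. Kanade, E. Mossel. MCMC learning. *COLT*, 2015.

[19] A. Kulesza, B. Taskar. Determinantal point processes for machine learning. *Foundations and Trends in Machine Learning*, 2012.

[20] A. Lewis, P. Parrilo, M. Ramana. The Lax conjecture is true. *Proceedings of the AMS*, 2005.

[21] C. Li, S. Jegelka, S. Sra. Fast sampling for strongly Rayleigh measures with application to determinantal point processes. arXiv:1607.03559, 2016.

[22] R. Lyons. Determinantal probability measures. *Publications Mathématiques de l'IHÉS*, 2003.

[23] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[24] R. Pemantle, Y. Peres. Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. *Combinatorics, Probability and Computing*, 2014.

[25] A. Szabo, N. Ostlund. *Modern Quantum Chemistry*. Dover, 1996.

[26] S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*, 2023.

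[27] K. Wimmer. Agnostically learning under permutation invariant distributions. *FOCS*, 2010.

[28] Subexponential-time agnostic learning of halfspace compositions. arXiv:2612.42369.
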